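# No Calibration Without a Plan: A Characterization of Semantic Calibration in LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Base language models are often calibrated on the meaning of their answers, and chain-of-thought often destroys this property. Nakkiran et al. (2025) conjectured that calibration arises when a model "knows" its own answer distribution. We determine what must be known, and prove that no training method can do without it.

A *planner* for a model reproduces its generation by stating the answer distribution, drawing an answer from it, and then writing a response that reaches that answer. Our main theorem says that a model can be semantically calibrated at negligible cost in log loss, on all data distributions near its own, if and only if it has a planner of comparable computational cost. The necessity direction is a black-box reduction that applies to every architecture and training objective. It reads the planner off the next-token probabilities of a few calibrated models, without sampling continuations. No error bound depends on the response length or the vocabulary.

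We also show that planning characterizes when calibration follows from loss optimality alone, that calibrating a guess-and-check reasoner is as hard as skipping its reasoning, and that the previously proposed test for calibration becomes a theorem once a second term is added.

## 1 Introduction

Do LLMs know what they don't know? One way to ask is to sample many responses, group them by meaning, and check whether the resulting frequencies are calibrated (Kuhn et al., 2023; Lamb et al., 2026). Nakkiran et al. (2025) found that base models usually pass this test when they answer directly, and often fail it when they reason first.

They also proposed a mechanism. A model that can anticipate its own answers can cheaply adjust their probabilities, so training should remove any miscalibration that costs loss. They prove parts of this argument and leave its formalization open.

A sufficient condition, however, cannot tell us whether the failures are avoidable. Calibration is a weak property, which constrains only averages over many questions. It seems possible that a better objective, a favorable optimizer or a simple post-hoc correction could secure it for a model that cannot anticipate any of its answers.

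We show that this is impossible, as long as the method must preserve the model's loss and keep working when the data change moderately. Any such method can be used to compute the model's answer distribution question by question, and to steer the model to an answer chosen in advance. Conversely, these two abilities suffice for calibration. Nakkiran et al. view an LLM as a classifier in order to *measure* calibration. Our result says that to *guarantee* calibration, the LLM must be replaceable by a classifier followed by a decoder.

**Summary of Contributions.** We prove that calibration at negligible cost in loss is equivalent to planning, up to polynomial changes in the error (Theorem 5). Earlier guarantees for long generations construct calibrated models from some form of lookahead (Braverman et al., 2020; Cao et al., 2025; Nakkiran et al., 2025). To our knowledge, this is the first converse. We then prove the corresponding equivalence for calibration that emerges from loss optimality (Theorem 8). Its sufficiency direction does not require the data to be close to the model. For confidence calibration, the bounds are also independent of the number of possible answers.

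**Organization.** Section 2 defines calibration and planning. Section 3 states the characterization, and Section 4 draws three predictions from it. Proofs are in Appendix C.

## 2 Semantic Calibration and Planning

### 2.1 Notation and Setup

**Models and data.** Prompts $x$ are drawn from a finitely supported distribution $\mu$, and responses lie in $\mathcal V^N$ for a finite vocabulary $\mathcal V$. A model $q$ specifies $q(y\mid x)$ through its next-token probabilities. Mixtures of models are taken at the sequence level.

Fix a model $p$, and let $P$ be the joint law of $x\sim\mu$ and $y\sim p(\cdot\mid x)$. Expectations without a subscript are under $P$. A *world* is a data distribution $D$ with prompt marginal $\mu$ and support inside that of $P$. The log loss is $L_D(q)=\mathbb E_D[-\log q(y\mid x)]$.

**Collapsing function.** An arbitrary function $B(x,y)\in[K]$, with $K\ge2$, assigns a semantic class to each response. We write $f\in\{0,1\}^K$ for its one-hot encoding. The class distribution of $q$ on prompt $x$ is $\pi^q_x\in\Delta_K$, and we abbreviate $\pi=\pi^p_x$. The norm $\|\cdot\|$ is the entrywise $\ell_1$ norm.

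We use the smooth notion of calibration (Kakade and Foster, 2008; Gopalan et al., 2024).

**Definition 1 (Calibration error).** A *test* is a map $\tau:\Delta_K\to[-1,1]^K$ with $\|\tau(v)-\tau(v')\|_\infty\le\|v-v'\|$. The calibration error of $q$ is
$$\mathrm{CE}_D(q)=\sup_\tau\ \mathbb E_D\big\langle\tau(\pi^q_x),\,f-\pi^q_x\big\rangle .$$

### 2.2 Planners

A planner may think for a while, using $p$ itself. It then states the class distribution, draws a class, and completes the response accordingly.

**Definition 2 (Planner).** A planner for $p$ has three parts:

- a stopping time $\sigma\in\{0,\dots,N\}$, determined by the prompt and the tokens so far;
- a *classifier* output $c=c(x,y_{\le\sigma})\in\Delta_K$;
- autoregressive *decoders* $d_1,\dots,d_K$ for the remaining tokens.

It samples $y_{\le\sigma}$ from $p$, draws $k\sim c$, and samples $y_{>\sigma}$ from $d_k$. On the support of $P$, define
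$$Y_k=c_k\,\frac{d_k(y_{>\sigma}\mid x,y_{\le\sigma})}{p(y_{>\sigma}\mid x,y_{\le\sigma})},\qquad \mathrm{err}(x,y)=\underbrace{\|c-\pi\|}_{\text{classifier error}}+\underbrace{(1-Y_B)_+}_{\text{decoding error}}.$$
The *error* of the planner is $\mathbb E[\mathrm{err}]$.

The mean decoding error is the total variation distance between the planner's pair $(k,y)$ and the model's pair $(B(x,y),y)$. So an accurate planner writes like $p$ and reaches the class it drew. Its classifier output is compared with $\pi$, the distribution *before any token was sampled*. Thinking before time $\sigma$ may therefore help to compute the answer distribution, but must barely change it.

With unlimited computation, every model has a perfect planner. The question is whether it has a cheap one.

**Definition 3 (Readout).** A planner is a *readout* of $p,q_1,\dots,q_m$ if it is computed from the next-token distributions of these models along the single response being generated, using $O((m+K^2)|\mathcal V|)$ arithmetic operations, logarithms and comparisons per token. If $\sigma=N$, it may evaluate $B$ on the finished response and set $c=f$.

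A readout never explores a continuation. If the $q_j$ are output heads on a frozen network, it needs one pass of that network per token. If they are separate fine-tunes, it runs them in parallel.

## 3 Theoretical Mechanism

### 3.1 Overview

The two equivalences can be summarized as follows.

$$\boxed{\begin{array}{c}\text{Some method}\\ \text{calibrates } p\end{array}}\ \overset{\text{Thm. 5}}{\Longleftrightarrow}\ \boxed{\begin{array}{c}p\text{ has}\\ \text{a planner}\end{array}}\ \overset{\text{Thm. 8}}{\Longleftrightarrow}\ \boxed{\begin{array}{c}\text{Loss optimality makes}\\ p\text{ calibrated}\end{array}}$$

A planner gives calibration because its classifier can be recalibrated. Extracting a planner from a calibration method takes three steps.

**From averages to individual responses.** We repeatedly run the method on filtered samples from $p$. Each filter emphasizes the errors that earlier runs left unexplained. A sum of the resulting log-likelihood ratios then tracks how far each prefix has moved the answer distribution.

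**From changes to the starting point.** We can track both this movement and the movement multiplied by $\pi$. Their ratio reveals $\pi$, but only after something has moved, and one token may settle the answer completely. We therefore also accumulate the evidence in tokens that *could have been* sampled. This recovers $\pi$ before the decisive token arrives.

**From tracking to steering.** We guide each decoder with the tracked probability of its class. A martingale argument shows that the errors at different positions do not add up with $N$.

### 3.2 Which Models Can Be Calibrated?

We require the calibration method to work only on mild variations of the model's own output.

**Definition 4 (Filtered worlds and calibrators).** For a function $u(x,y)\in[0,1]$, the *filtered world* $D_u$ has density
$$\frac{dD_u}{dP}=1+\tfrac12\big(u-\mathbb E[u\mid x]\big)\in[\tfrac12,\tfrac32].$$
An *$\alpha$-calibrator* for $p$ is any map from filtered worlds $D$ to models $q$ such that
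$$\mathrm{CE}_D(q)\le\alpha\qquad\text{and}\qquad L_D(q)\le L_D(p)+\alpha^2 .$$

To sample from $D_u$, generate a response from $p$, keep it with probability $(1+u)/2$, and otherwise regenerate once. The calibrator may retrain from scratch, fit an adapter, tune a temperature or run reinforcement learning. The loss condition excludes methods that achieve calibration by discarding what the model has learned.

**Theorem 5 (Equivalence of Calibration and Planning).** *For all $p$, $B$, $\mu$ and $\alpha\in(0,1]$:*

*(a) Every $\alpha$-calibrator yields a planner for $p$ with error at most $201K\sqrt\alpha$. This planner is a readout of $p$ and at most $(K^2+K)\lceil\alpha^{-4}\rceil$ outputs of the calibrator.*

*(b) Every planner with error at most $\alpha^3/(C_0K\log(2/\alpha))$ yields an $\alpha$-calibrator, where $C_0$ is an absolute constant. Each output is a mixture of $p$ and the planner, with the classifier output $c$ replaced by $\Phi(c)$ for some $\Phi:\Delta_K\to\Delta_K$.*

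The models in (b) are autoregressive. After time $\sigma$, their next-token probabilities are Bayes-weighted averages of those of $p$ and the $K$ decoders. In both directions, the number of model evaluations per token is independent of $N$.

**Remark 6.** The proof of (a) uses only the affine tests $\tau(v)=e_k$ and $\tau(v)=v_le_k$. A method that passes these $K^2+K$ tests accurately enough can thus be upgraded, through (b), to one that passes all tests.

### 3.3 When Does Calibration Emerge From Loss Optimality?

We next ask when $p$ itself is calibrated, simply because training has left no easy improvement. Given a planner and a test $\tau$, let $r_\tau$ be the distribution of responses obtained by replacing $c$ with
$$c'_k=c_k\Big(1+\tfrac12\big(\tau_k(c)-\langle\tau(c),c\rangle\big)\Big).$$
This is again a probability vector.

**Definition 7 (Local optimality).** The model $p$ is *$\delta$-optimal* in $D$ against a class $\mathcal Q$ if $L_D(q)\ge L_D(p)-\delta$ for every $q\in\mathcal Q$. The *perturbations* of a planner are the models $(1-\eta)p+\eta r_\tau$, over all tests $\tau$ and all $\eta\in[0,\frac12]$.

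**Theorem 8 (Emergent Calibration).**

*(a) Let $D$ be any world and $0<\delta\le\frac14$. If $p$ is $\delta$-optimal in $D$ against the perturbations of a planner, then*
$$\mathrm{CE}_D(p)\le4\,\mathbb E_D[\mathrm{err}]+4\sqrt\delta .$$

*(b) Let $\mathcal Q$ be any class of models and $0<\delta\le\varepsilon$. Suppose $\mathrm{CE}_D(p)<\varepsilon$ in every filtered world in which $p$ is $\delta$-optimal against $\mathcal Q$. Then $p$ has a planner with error at most $36K\sqrt\varepsilon$ that is a readout of $p$ and at most $(K^2+K)\lceil4\delta^{-2}\rceil$ members of $\mathcal Q$.*

In (b), $\mathcal Q$ can be an entire architecture. So even global optimality guarantees calibration only when a planner can be read from models of that architecture.

### 3.4 Confidence Calibration

For open-ended questions $K$ is huge, and one usually measures calibration of the most likely answer only. Let $k^q_x$ maximize $\pi^q_x$, with ties broken in a fixed way, and let $v^q_x$ be its probability. Define
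$$\mathrm{Conf}_D(q)=\sup_\tau\ \mathbb E_D\big[\tau(v^q_x)\,(\mathbf 1\{B=k^q_x\}-v^q_x)\big]$$
over 1-Lipschitz $\tau:[0,1]\to[-1,1]$. This vanishes exactly when $q$ is $B$-confidence-calibrated in the sense of Nakkiran et al. Let $B^{\rm top}=\mathbf 1\{B=k^p_x\}$, a collapsing function with two classes.

**Corollary 9.** *The calibration error of $p$ for $B^{\rm top}$ lies between $\mathrm{Conf}_D(p)$ and $4\,\mathrm{Conf}_D(p)$. Hence Theorem 8 characterizes confidence calibration with $K=2$.*

*Suppose also that the top class of $p$ leads by at least $\lambda>0$ on every prompt. Then any method satisfying Definition 4 with $\mathrm{Conf}$ in place of $\mathrm{CE}$ yields a planner for $B^{\rm top}$ with error $O(\sqrt{\alpha/\lambda})$, read from $p$ and at most $6\lceil\alpha^{-4}\rceil$ of its outputs.*

For $B^{\rm top}$, the branch $\sigma=N$ should be read as an abstention. It indicates that the confidence is near $0$ or near $1$, without determining which.

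## 4 Predictions: When Can LLMs Be Calibrated?

**Prediction 1: Without a planner, changing the objective cannot guarantee calibration.** This is the contrapositive of Theorem 5(a).

**Corollary 10.** *Let $\mathcal Q$ be any class of models. Suppose no readout of $p$ and at most $(K^2+K)\lceil\alpha^{-4}\rceil$ members of $\mathcal Q$ has error at most $201K\sqrt\alpha$. Then there is a filtered world $D$ in which **every** $q\in\mathcal Q$ with $L_D(q)\le L_D(p)+\alpha^2$ has $\mathrm{CE}_D(q)>\alpha$.*

If $p\in\mathcal Q$, this includes all loss minimizers in $\mathcal Q$. Neither more data nor a different optimizer can repair the failure.

**Prediction 2: Reasoning obstructs calibration when it commits before it understands.** Consider a model that computes its answer distribution by a long deterministic derivation and samples the answer with its last token. It has a perfect planner with $\sigma=N-1$, however hard the derivation is. Useful chain-of-thought is therefore compatible with calibration.

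The order matters. For a Boolean function $h$ of the prompt, the *guess-and-check* model emits a fair bit, derives $h(x)$ deterministically, and reports whether the bit was correct. Let $B$ be this verdict.

**Corollary 11.** *Any $\alpha$-calibrator for the guess-and-check model has at most $\lceil\alpha^{-4}\rceil$ outputs whose first-token probabilities, rounded to $O(\log(2/\alpha))$ bits, determine $h(x)$ on all but an $O(\alpha)$ fraction of prompts.*

A forward pass of a constant-depth, log-precision transformer is computable by polynomial-size constant-depth threshold circuits (Merrill and Sabharwal, 2023). Suppose all such circuits err on a fixed fraction of inputs to $h$, which He et al. (2026) call an average-case serial task. Then, for small constant $\alpha$, no $\alpha$-calibrator can output such transformers. This holds even though its outputs may use chain-of-thought.

**Prediction 3: A test for calibration needs a second term.** Nakkiran et al. train an adapter to predict $\pi$ from the prompt, and conjecture that a small KL gap implies calibration. This checks the classifier but not the decoders, and Appendix B shows that the omission matters. To check both, consider a model that outputs the class first and the response afterwards, that is, a planner with $\sigma=0$. Define
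$$\gamma=\mathbb E\,\mathrm{KL}(\pi\,\|\,c),\qquad \Delta=\mathbb E_D\big[-\log\big(c_B\,d_B(y\mid x)\big)\big]-L_D(p).$$
Here $\gamma$ is their KL gap, and $\Delta$ is the extra test loss incurred by answering first.

**Corollary 12.** *In any world where $p$ is $\delta$-optimal against the perturbations of this planner, with $0<\delta\le\frac14$,*
$$\mathrm{CE}_D(p)\le4\sqrt{2\gamma}+8\sqrt{2\delta+\Delta}+4\sqrt\delta .$$

We expect $\Delta$ to be small when a response merely phrases a recalled fact, and large when it works out the answer. This would match the contrast that Nakkiran et al. observe between sentence answers and chain-of-thought.

## 5 Conclusion

Semantic calibration is a statement about averages, yet any general way of achieving it without sacrificing loss gives control over individual responses. The model must be able to state its answer distribution before its random choices change that distribution, and then to write toward a chosen answer. These abilities also suffice.

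### 5.1 Limitations

**Guarantees and single datasets.** Necessity concerns methods that work across all filtered worlds. A model without a planner may still be calibrated on a particular dataset. Also, a planner simulates the model, and need not describe its internal computation.

**Quantitative bounds.** The two directions of Theorem 5 match only up to polynomial factors, and the constants are too large for numerical use. The reduction chooses its filters using exact expectations, although the final readout does not need them. The map $\Phi$ may need a table of size exponential in $K$.

**Training and experiments.** Theorem 8(a) assumes local optimality and does not show that gradient descent attains it. We have not tested the predictions experimentally.

## References

- D. Alvarez-Melis, V. Garg, A. T. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023.
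- J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.
- M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, Y. Zhang. Calibration, entropy rates, and memory in language models. ICML, 2020.
- S. Cao, G. Valiant, P. Liang. On the entropy calibration of language models. arXiv:2511.11966, 2025.
- X. Cao, S. Vempala. Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.
- H. Föllmer, A. Schied. *Stochastic Finance: An Introduction in Discrete Time.* De Gruyter, 2002.
- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.
- J. He, J. Fan, X. Xiao, R. Marculescu, A. Ribeiro. Ceiling of a task: When can a transformer succeed without its chain of thought? arXiv:2609.33134, 2026.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
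- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. JCSS, 2008.
- L. Kuhn, Y. Gal, S. Farquhar. Semantic uncertainty. ICLR, 2023.
- T. Lamb, D. Ivanova, P. Torr, T. Rudner. Improving semantic uncertainty quantification in language model question-answering via token-level temperature scaling. arXiv:2604.07172, 2026.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.
- P. Nakkiran, A. Bradley, A. Goliński, E. Ndiaye, M. Kirchhof, S. Williamson. Trained on tokens, calibrated on concepts: The emergence of semantic calibration in LLMs. arXiv:2511.04869, 2025.
- R. Rafailov, J. Hejna, R. Park, C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. COLM, 2024.
- T. Tomov, D. Fuchsgruber, R. Verma, S. Günnemann. Task-aware calibration: Provably optimal decoding in LLMs. arXiv:2605.10202, 2026.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
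- S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.
- K. Yang, D. Klein. FUDGE: Controlled text generation with future discriminators. NAACL, 2021.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Additional Related Works

**Calibration from loss minimization.** Błasiok et al. (2023; 2024) connect calibration to local loss optimality for classifiers. Nakkiran et al. (2025) extend the connection to sequence-level perturbations, and implement these from exact intermediate confidences. Theorem 8(a) is an approximate version of their argument. Alvarez-Melis et al. (2022) and Cao and Vempala (2025) turn distinguishers for the next token, or the next $k$ tokens, into loss improvements.

**Recalibration methods.** The requirement to calibrate without raising log loss comes from Braverman et al. (2020) and Cao et al. (2025), who study entropy. The latter assume a procedure that learns to predict future entropy. Lamb et al. (2026) improve semantic calibration empirically by temperature scaling. Tomov et al. (2026) recalibrate sampled class frequencies for decision-making. They do not produce a new distribution over responses, so our necessity result does not constrain their method.

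**Techniques.** Our boosting argument follows the hard-core and regularity lemmas (Impagliazzo, 1995; Trevisan et al., 2009) and uses online gradient ascent (Zinkevich, 2003). It is a computational analogue of hedging duality (Föllmer and Schied, 2002). Rafailov et al. (2024) interpret log-likelihood ratios as value functions in KL-regularized reinforcement learning. Our decoders use the guidance rule of Yang and Klein (2021). The midpoint comparison in Lemma 14 is standard in the analysis of maximum likelihood (van de Geer, 2000).

## Appendix B: Extended Discussion and Remarks

Could a planner be replaced by good estimates of the intermediate confidences $g_i=\Pr[B=k^p_x\mid x,y_{\le i}]$, one position at a time? The following example shows that it cannot, even when $\pi$ is known exactly.

**Example 13.** Let $N$ be even and $x$ uniform in $\{\pm1\}^N$. Call a model *streaming* if its distribution for token $i$ depends only on $x_{\le i}$ and $y_{<i}$. Think of $x_i$ as a fact that takes $i$ steps of reasoning to derive. Let $p$ emit fair signs $y_1,\dots,y_{N-1}$, followed by
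$$B=y_N=\operatorname{sign}\textstyle\sum_{j<N}y_jx_{j+1}.$$
Then $\pi=(\frac12,\frac12)$ on every prompt; take $k^p_x=1$. When token $i$ is chosen, $g_{i-1}$ is available exactly. It estimates $g_i$ with mean error $O(N^{-1/2})$, since a given vote is pivotal with that probability.

Now take the filtered world with $u=\mathbf 1\{y_N=1\}$, whose density is $1+y_N/4$. For $i<N$, the mean $\mathbb E[y_N\mid x_{\le i},y_{\le i}]$ does not depend on $y_i$, because $x_{i+1}$ is still uniform. So under $D$, token $y_i$ remains fair given $x_{\le i}$ and $y_{<i}$. The last token is still determined by the same rule. Hence $p$ minimizes $L_D$ among all streaming models. Nevertheless $\Pr_D[y_N=1]=\frac58$, so $\mathrm{CE}_D(p)\ge\frac14$.

## Appendix C: Theory

### C.1 Quick Reference

Section C.2 collects two inequalities. Sections C.3–C.5 carry out the three steps of Section 3.1. Section C.6 deduces Theorems 5(a) and 8(b). Section C.7 proves Theorems 8(a) and 5(b), and Section C.8 proves the remaining corollaries.

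Throughout, $\mathcal F_i$ is generated by $(x,y_{\le i})$, and martingales are under $P$. We write $\mathrm{TV}(q,q')$ for total variation distance averaged over prompts, and $z_-=(-z)_+$.

### C.2 Two Inequalities

**Lemma 14.** *For every test $\tau$ and all $v,v'\in\Delta_K$,*
$$|\langle\tau(v),f-v\rangle-\langle\tau(v'),f-v'\rangle|\le3\|v-v'\|.\tag{1}$$
*Consequently $|\mathrm{CE}_D(q)-\mathrm{CE}_D(q')|\le6\,\mathrm{TV}(q,q')$. Moreover, for every $s>0$,*
$$(1-s)_+^2\le8\log\frac{1+s}2-4\log s.\tag{2}$$

*Proof.* The difference in (1) equals $\langle\tau(v)-\tau(v'),f-v\rangle+\langle\tau(v'),v'-v\rangle$, and $\|f-v\|\le2$. The consequence follows from $\mathbb E\|\pi^q_x-\pi^{q'}_x\|\le2\,\mathrm{TV}(q,q')$.

For (2), put $a=(1-s)/(1+s)$. The right side equals $-4\log(1-a^2)$, which is at least $4a^2\ge(1-s)_+^2$. ∎

### C.3 From Averages to Individual Responses

Both necessity results pass through the following notion.

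**Definition 15 (Improver).** Let $0<\delta\le\varepsilon$. An *$(\varepsilon,\delta)$-improver* maps each filtered world $D$ with $\mathrm{CE}_D(p)\ge\varepsilon$ to a model $q$ satisfying
$$\mathbb E_D\log\frac{p(y\mid x)+q(y\mid x)}{2p(y\mid x)}\ge\delta .$$

Fix such an improver for Sections C.3–C.5, and put $\xi=8\varepsilon$.

**Lemma 16 (Tracking).** *Let $\tau$ be a test and $F=\langle\tau(\pi),f-\pi\rangle$. There are at most $\lceil\delta^{-2}\rceil$ outputs $q_j$ of the improver, and an integer $n\ge1$, such that*
$$R_i=\frac1n\sum_j\log\frac{p(y_{\le i}\mid x)+q_j(y_{\le i}\mid x)}{2p(y_{\le i}\mid x)}$$
*is a supermartingale with $R_0=0$ and*
$$\mathbb E|F-R_N|+\kappa\le\xi,\qquad\text{where }\kappa=-\mathbb ER_N\ge0.\tag{3}$$
*Moreover, for every stopping time $S\le N$,*
$$\mathbb E\big|R_S-\mathbb E[F\mid\mathcal F_S]\big|\le\xi.\tag{4}$$

*Proof.* Each ratio in the sum is a positive supermartingale starting at $1$. By Jensen's inequality, its logarithm is a supermartingale starting at $0$.

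For a random variable $Z$, write $\widetilde Z=Z-\mathbb E[Z\mid x]$. By Definition 4,
$$\mathbb E_{D_u}Z=\mathbb EZ+\tfrac12\mathbb E[u\widetilde Z].\tag{5}$$

*Second moments.* Given $x$, the variable $F$ is the centered version of $\tau_B(\pi)\in[-1,1]$. So $\mathbb E[F\mid x]=0$ and $\mathbb EF^2\le1$. For any model $q$, let $\ell=\log\frac{p+q}{2p}$, so that $\ell\ge-\log2$. Since $a^2\le e^a-1$ for $a\ge0$,
$$\mathbb E\ell^2\le(\log2)^2+\tfrac12\mathbb E(q/p-1)_+\le1.$$

*Choosing the filters.* Let $m=\lceil\delta^{-2}\rceil$, $\eta=1/(2\sqrt m)$ and $u_1\equiv\frac12$. In round $j=1,\dots,m$:

1. If $\mathbb E_{D_{u_j}}F<\varepsilon$, set $Z_j=F$.
2. Otherwise, run the improver on $D_{u_j}$ to get $q_j$, and set $Z_j=-\log\frac{p+q_j}{2p}$.
3. Let $u_{j+1}$ be $u_j+\eta\widetilde Z_j$, clipped pointwise to $[0,1]$.

For any filter $u$, clipping does not increase the distance to $u$, and $\mathbb E\widetilde Z_j^2\le1$. Hence
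$$\mathbb E(u-u_{j+1})^2\le\mathbb E(u-u_j)^2-2\eta\,\mathbb E[(u-u_j)\widetilde Z_j]+\eta^2 .$$
Summing gives $\sum_j\mathbb E[(u-u_j)\widetilde Z_j]\le\frac1{8\eta}+\frac{\eta m}2=\frac{\sqrt m}2$.

Let $n$ count the rounds of the first kind. By (5), together with $\sqrt m\le m\delta$ and $\delta\le\varepsilon$,
$$\sum_j\mathbb E_{D_u}Z_j\le n\varepsilon-(m-n)\delta+\frac{\sqrt m}4<2n\varepsilon .$$
For constant $u$ we have $D_u=P$, and the left side is nonnegative. Thus $n\ge1$. Dividing by $n$, we find that $Z=F-R_N$ satisfies $\mathbb E_{D_u}Z\le2\varepsilon$ for every filter $u$.

*Proof of (3).* Take $u=\mathbf 1\{Z>0\}$. Since $\mathbb E[Z\mid x]\ge0$ and $\mathbb EZ=\kappa$, equation (5) gives
$$2\varepsilon\ge\kappa+\tfrac12\mathbb EZ_+-\tfrac12\mathbb E\big[u\,\mathbb E[Z\mid x]\big]\ge\tfrac12\mathbb EZ_+ .$$
Therefore $\mathbb E|Z|+\kappa=2\,\mathbb EZ_+\le8\varepsilon$.

*Proof of (4).* By optional stopping, $R_S-\mathbb E[R_N\mid\mathcal F_S]$ is nonnegative and has mean at most $\kappa$. Also $\mathbb E|\mathbb E[R_N-F\mid\mathcal F_S]|\le\mathbb E|R_N-F|$. Add these bounds and use (3). ∎

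### C.4 From Changes to the Starting Point

Let $G_i=\mathbb E[f\mid\mathcal F_i]-\pi$. Apply Lemma 16 to the tests $\tau(v)=e_k$, and collect the resulting processes into a vector $A_i\in\mathbb R^K$. Apply it to the tests $\tau(v)=v_le_k$, and collect these into a matrix $C_i$ indexed by $(l,k)$. By (4), for every stopping time $S\le N$,
$$\mathbb E\|A_S-G_S\|\le K\xi,\qquad\mathbb E\|C_S-\pi G_S^\top\|\le K^2\xi.\tag{6}$$

Fix $t>0$. Let $T$ be the first time with $\|A_T\|\ge t$, or $\infty$ if there is none. For $1\le j\le N$, put
$$W_j=\mathbf 1\{T=j\}\,\|A_j\|,\qquad V_j=\mathbf 1\{T=j\}\,C_j\operatorname{sgn}(A_j),$$
where the sign is taken coordinatewise. For $0\le i<N$, accumulate both the realized and the anticipated values:
$$H_i=\sum_{j\le i}W_j+\sum_{j\le i+1}\mathbb E[W_j\mid\mathcal F_{j-1}],\qquad U_i=\sum_{j\le i}V_j+\sum_{j\le i+1}\mathbb E[V_j\mid\mathcal F_{j-1}].$$
Each conditional expectation is a sum over a single next token.

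Let $\sigma$ be the first $i<N$ with $H_i\ge t$, or $N$ if there is none. On the event $E=\{\sigma<N\}$, let $c$ be the positive part of $U_\sigma/H_\sigma$, normalized to sum to one. If that positive part is zero, let $c$ be uniform. Off $E$, let $c=f$.

**Lemma 17 (Announcing in time).** *We have $\mathbb E[\mathbf 1_E\|c-\pi\|]\le6K^2\xi/t$ and $\mathbb E\|A_\sigma\|\le2t$.*

*Proof.* Note that $V_j-\pi W_j=\mathbf 1\{T=j\}(C_j-\pi A_j^\top)\operatorname{sgn}(A_j)$. Applying (6) at $S=\min(T,N)$ gives
$$\mathbb E\sum_j\|V_j-\pi W_j\|\le(K^2+K)\xi\le\tfrac32K^2\xi .$$
Since $\pi$ is $\mathcal F_0$-measurable, the same bound holds for $\mathbb E\sum_j\|\mathbb E[V_j\mid\mathcal F_{j-1}]-\pi\,\mathbb E[W_j\mid\mathcal F_{j-1}]\|$. On $E$ we have $H_\sigma\ge t$, so
$$\mathbb E\big[\mathbf 1_E\|U_\sigma/H_\sigma-\pi\|\big]\le3K^2\xi/t .$$
Taking the positive part does not increase the distance to $\pi$, and normalizing at most doubles it. This proves the first bound.

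For the second, observe that $\sigma\le T$, because $H_T\ge W_T\ge t$ whenever $T<N$. Hence $\|A_\sigma\|\le t+\sum_{j\le\sigma}W_j$. Since $\{\sigma\ge j\}\in\mathcal F_{j-1}$,
$$\mathbb E\sum_{j\le\sigma}W_j=\mathbb E\sum_{j\le\sigma}\mathbb E[W_j\mid\mathcal F_{j-1}].$$
The last sum is either empty or at most $H_{\sigma-1}<t$. ∎

### C.5 From Tracking to Steering

On $E$, for $i\ge\sigma$, put $X_i=c+A_i-A_\sigma$. Decoder $k$ reweights each candidate token by the tracked probability of class $k$:
$$d_k(a\mid x,y_{\le i})\ \propto\ p(a\mid x,y_{\le i})\,\big(X^k_{i+1}(x,y_{\le i}a)\big)_+ .$$
If all weights vanish, it follows $p$. Let $\kappa_k=-\mathbb EA_N^k$.

**Lemma 18 (Errors do not accumulate).** *For each $k$,*
$$\mathbb E\big[\mathbf 1_E|Y_k-f_k|\big]\le\kappa_k+\mathbb E\big[\mathbf 1_E|X_N^k-f_k|\big].$$

*Proof.* Work on $E$, from time $\sigma$ onwards. Let $Z_i=(X^k_i)_+$. Let $M_i$ be $c_k$ times the likelihood ratio of $d_k$ to $p$ on tokens $\sigma+1,\dots,i$. Thus $M_\sigma=Z_\sigma$ and $M_N=Y_k$.

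Put $\bar Z_i=\mathbb E[Z_{i+1}\mid\mathcal F_i]$. If $\bar Z_i>0$, then $M_{i+1}-Z_{i+1}=Z_{i+1}(M_i/\bar Z_i-1)$. If $\bar Z_i=0$, then $M_{i+1}-Z_{i+1}=M_i$. In both cases,
$$\mathbb E\big[|M_{i+1}-Z_{i+1}|\ \big|\ \mathcal F_i\big]=|M_i-\bar Z_i|\le|M_i-Z_i|+|\bar Z_i-Z_i|.$$

Now $Z_i=X_i^k+(X_i^k)_-$. The first term is a supermartingale. The second is a convex nonincreasing function of the first, and so is a submartingale. Therefore
$$|\bar Z_i-Z_i|\le\mathbb E[X^k_i-X^k_{i+1}\mid\mathcal F_i]+\mathbb E[(X^k_{i+1})_--(X^k_i)_-\mid\mathcal F_i].$$
Multiply the last two displays by $\mathbf 1\{\sigma\le i\}$, take expectations, and sum over $i<N$. All sums telescope. Using $(X^k_\sigma)_-=0$ and $\mathbb E[A^k_\sigma-A^k_N]\le\kappa_k$, we obtain
$$\mathbb E\big[\mathbf 1_E|Y_k-Z_N|\big]\le\kappa_k+\mathbb E\big[\mathbf 1_E(X_N^k)_-\big].$$
Finally, $f_k\ge0$ implies $|Z_N-f_k|+(X^k_N)_-=|X^k_N-f_k|$. The triangle inequality completes the proof. ∎

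**Theorem 19.** *Every $(\varepsilon,\delta)$-improver yields a planner with error at most $36K\sqrt\varepsilon$ that is a readout of $p$ and at most $(K^2+K)\lceil\delta^{-2}\rceil$ of its outputs.*

*Proof.* Use the stopping time, classifier and decoders above. They depend only on running likelihood ratios and on the values these would take after each candidate next token. So they form a readout.

On $E$, we have $(1-Y_B)_+\le\|Y-f\|$ and
$$X_N-f=(c-\pi)+(A_N-G_N)-A_\sigma .$$
Off $E$, we have $\sigma=N$ and $Y_B=1$, so $\mathrm{err}=\|G_N\|\le\|A_N-G_N\|+\|A_\sigma\|$. Summing Lemma 18 over $k$, and then using (3) and Lemma 17,
$$\mathbb E[\mathrm{err}]\le2\,\mathbb E[\mathbf 1_E\|c-\pi\|]+\Big(\mathbb E\|A_N-G_N\|+\sum_k\kappa_k\Big)+\mathbb E\|A_\sigma\|\le\frac{12K^2\xi}t+K\xi+2t .$$
Take $t=8K\sqrt\varepsilon$. The bound becomes $28K\sqrt\varepsilon+8K\varepsilon$, which suffices when $\varepsilon\le1$. When $\varepsilon>1$, use $\mathrm{err}\le3$. ∎

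### C.6 Proofs of Necessity

*Proof of Theorem 5(a).* We show that an $\alpha$-calibrator is a $(31\alpha,\alpha^2)$-improver. Let $q$ be its output on $D$, and put $s=q/p$. The loss condition gives $-\mathbb E_D\log s\le\alpha^2$, and in particular $s>0$.

Suppose $\mathbb E_D\log\frac{1+s}2<\alpha^2$. Then (2) gives $\mathbb E_D(1-s)_+^2<12\alpha^2$. Since $P\le2D$,
$$\mathrm{TV}(p,q)=\mathbb E(1-s)_+<\sqrt{24}\,\alpha<5\alpha.\tag{7}$$
By Lemma 14, $\mathrm{CE}_D(p)<\mathrm{CE}_D(q)+30\alpha\le31\alpha$. This is the contrapositive of the improver condition. Apply Theorem 19 and note that $36\sqrt{31}<201$. ∎

*Proof of Theorem 8(b).* If $\mathrm{CE}_D(p)\ge\varepsilon$ in a filtered world, then by hypothesis some $q\in\mathcal Q$ has $\mathbb E_D\log(q/p)>\delta$. By concavity, $\mathbb E_D\log\frac{p+q}{2p}>\delta/2$. Choosing such a $q$ defines an $(\varepsilon,\delta/2)$-improver. Apply Theorem 19. ∎

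### C.7 Proofs of Sufficiency

Write $\epsilon_1=\|c-\pi\|$ and $\epsilon_2=(1-Y_B)_+$ for the two parts of $\mathrm{err}$.

*Proof of Theorem 8(a).* Fix a test $\tau$ and let $a=\langle\tau(c),f-c\rangle\in[-2,2]$. Keeping only the contribution of class $B$ to $r_\tau$,
$$r_\tau/p\ \ge\ Y_B(1+a/2)\ \ge\ (1-\epsilon_2)(1+a/2)=:1+S .$$
Here $|S|\le1$ and $S\ge a/2-2\epsilon_2$. Optimality against the perturbation with $\eta=\sqrt\delta\le\frac12$ gives
$$\delta\ge\mathbb E_D\log(1+\eta S)\ge\eta\,\mathbb E_DS-\eta^2 .$$
Thus $\mathbb E_DS\le2\sqrt\delta$, and so $\mathbb E_Da\le4\sqrt\delta+4\,\mathbb E_D\epsilon_2$. By (1), $\langle\tau(\pi),f-\pi\rangle\le a+3\epsilon_1$. Take expectations and then the supremum over $\tau$. ∎

*Proof of Theorem 5(b).* Let the planner have error $\rho$, and fix a filtered world $D$. Put $w=\alpha/(18K)$ and $\beta=\alpha^2/24$.

*Binning.* Partition $\mathbb R^K$ by a randomly shifted grid of side $w$, and write $J(v)$ for the cell containing $v$. Two points $v,v'$ are separated with probability at most $\|v-v'\|/w$. We can therefore fix a shift for which $P[J(c)\ne J(\pi)]\le\rho/w$.

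For each cell $J$ of positive probability, let $\bar\pi_J=\mathbb E[f\mid\pi\in J]$ and $\nu_J=\mathbb E_D[f\mid\pi\in J]$. By convexity, $\bar\pi_J\in J$. Let $\omega_J=\nu_J/\bar\pi_J$ coordinatewise, with value $1$ wherever this is undefined. All coordinates of $\omega_J$ lie in $[\frac12,\frac32]$. Define
$$z(v)=\langle\omega_{J(v)},v\rangle,\qquad\Phi(v)_k=\omega_{J(v),k}\,v_k/z(v).$$

*An ideal model.* Let $q^\circ(y\mid x)=p(y\mid x)\,\omega_{J(\pi),B}/z(\pi)$. Its class distribution is $\Phi(\pi)$, and $q^\circ/p\in[\frac13,3]$. Since $\mathbb Ez(\pi)=1$, Jensen's inequality gives
$$L_D(p)-L_D(q^\circ)=\mathbb E\,\mathrm{KL}(\nu_{J(\pi)}\,\|\,\bar\pi_{J(\pi)})-\mathbb E\log z(\pi)\ge0 .$$
Each cell has $\ell_1$ diameter at most $Kw$. So the vector $(\omega_{J(\pi),k}\pi_k)_k$ is within $\frac32Kw$ of $\nu_{J(\pi)}$, and its normalization $\Phi(\pi)$ is within $3Kw$. The predictor $\nu_{J(\pi)}$ is perfectly calibrated in $D$. Hence (1) gives $\mathrm{CE}_D(q^\circ)\le9Kw$.

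*Implementing it.* Let $r$ be the planner's distribution of responses when $c$ is replaced by $\Phi(c)$. If $J(c)=J(\pi)$, then $|z(c)-z(\pi)|\le\epsilon_1/2$ and $z(c)\ge\frac12$, so
$$r/q^\circ\ge Y_B\,z(\pi)/z(c)\ge1-\epsilon_1-\epsilon_2 .$$
Thus $s=(1-r/q^\circ)_+$ satisfies $\mathbb Es\le\rho+\rho/w\le2\rho/w$.

The calibrator outputs $q=(1-\beta)r+\beta p$. Then $q/q^\circ\ge(1-\beta)(1-s)+\beta/3$. The negative logarithm of the right side is convex in $s$, is at most $\beta$ at $s=0$, and equals $\log(3/\beta)$ at $s=1$. Using $D\le\frac32P$,
$$L_D(q)\le L_D(p)+\beta+\frac{3\rho}w\log\frac3\beta .$$
Also $\mathrm{TV}(q,q^\circ)\le\beta+3\,\mathbb Es$, so Lemma 14 gives
$$\mathrm{CE}_D(q)\le9Kw+6\beta+36\rho/w\le\tfrac34\alpha+36\rho/w .$$
By hypothesis, $\rho/w\le18\alpha^2/(C_0\log(2/\alpha))$. For a large enough absolute constant $C_0$, both conditions of Definition 4 follow. ∎

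### C.8 Proofs of the Corollaries

*Proof of Corollary 9.* For two classes, $\langle\tau(\pi),f-\pi\rangle=(\tau_1-\tau_2)(f_1-\pi_1)$. As a function of $\pi_1$, the difference $\tau_1-\tau_2$ is 4-Lipschitz and bounded by $2$. Conversely, any scalar test $\tau$ gives the vector test $(\tau,0)$. This proves the first claim.

For the second, compare the integrands defining $\mathrm{Conf}_D(p)$ and $\mathrm{Conf}_D(q)$. If the top classes agree, they differ by at most $2\|\pi^q_x-\pi\|$. Otherwise they differ by at most $2$, and $\|\pi_x^q-\pi\|\ge\lambda$. Hence
$$|\mathrm{Conf}_D(p)-\mathrm{Conf}_D(q)|\le4\,\mathrm{TV}(p,q)/\lambda .$$
Combining this with (7) and the first claim, the method is an $(84\alpha/\lambda,\alpha^2)$-improver for $B^{\rm top}$. Apply Theorem 19 with $K=2$. ∎

*Proof of Corollary 11.* The calibrator is a $(31\alpha,\alpha^2)$-improver. Apply Lemma 16 to $F=\mathbf 1\{y_1=h(x)\}-\frac12$, which is $\mathcal F_1$-measurable. When $y_1=1$, we have $F=h(x)-\frac12$ and
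$$R_1=\frac1n\sum_j\log\big(\tfrac12+q_j(1\mid x)\big).$$
This event has probability $\frac12$ on each prompt. By (4) and Markov's inequality, $|R_1-(h(x)-\frac12)|<\frac14$ on all but an $8\xi=O(\alpha)$ fraction of prompts. Rounding each $q_j(1\mid x)$ to within $1/(16\lceil\alpha^{-4}\rceil)$ changes $R_1$ by at most $\frac18$. On these prompts, the sign of the rounded value determines $h(x)$. ∎

*Proof of Corollary 12.* Since $\sigma=0$, the classifier error depends only on $x$. Pinsker's inequality gives $\mathbb E_D\epsilon_1\le\sqrt{2\gamma}$.

We may assume $\Delta=-\mathbb E_D\log Y_B$ is finite. The zero test gives $r_0/p\ge Y_B$, so optimality against $(p+r_0)/2$ implies $\mathbb E_D\log\frac{1+Y_B}2\le\delta$. By (2), $\mathbb E_D\epsilon_2^2\le8\delta+4\Delta$, and hence $\mathbb E_D\epsilon_2\le2\sqrt{2\delta+\Delta}$. Substitute both bounds into Theorem 8(a). ∎
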